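# How Fast Can Bandwidth Selectors Approach the Hall–Johnstone Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a data-driven bandwidth in kernel density estimation has two noise components. The first is unavoidable and gives the efficiency bound of Hall and Johnstone (1992). The second is reduced by do-validation and can be removed in the limit. We determine how fast it can be removed. Our criterion is $n$ times the expected regret in integrated squared error, less the efficiency bound, for the Epanechnikov and similar kernels. Over a bounded class of densities whose second derivative is integrable and Hölder continuous with exponent $\delta$, the minimax order among all selectors is $n^{-(4\delta-1)/15}$ for $1/4<\delta<1$. Under a common compact support it is $n^{-(4\delta-1)/(4\delta+9)}$ for $1/4<\delta<7/8$. Both orders are attained by a presmoothed crossvalidation that uses $\delta$. We also show that the threshold $\delta=1/2$ in the theory of do-validation cannot be lowered. For $\delta<1/2$, every fixed finite combination of indirect crossvalidation bandwidths, searched over a range of order $n^{-1/5}$, either is first order equivalent to ordinary crossvalidation or loses the usual rate at some density in the class.

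**Keywords:** bandwidth choice, crossvalidation, do-validation, minimax lower bound, second order efficiency.

## 1 Introduction

Least-squares crossvalidation (Rudemo, 1982; Bowman, 1984) estimates the bandwidth that minimizes the integrated squared error (ISE) with a relative error of order $n^{-1/10}$, and no selector has a better order (Hall and Marron, 1987a,b). Selectors therefore compete on constants. Hall and Johnstone (1992) found the best constant and showed that it can be attained for sufficiently smooth densities. The corresponding bound for the minimizer of the mean ISE is due to Fan and Marron (1992).

Mammen, Martínez Miranda, Nielsen and Sperlich (2010), MMNS hereafter, gave a common asymptotic theory for combinations of plug-in (Sheather and Jones, 1991), onesided crossvalidation (Hart and Yi, 1998) and indirect crossvalidation (Savchuk, Hart and Sheather, 2010). Each asymptotic variance is the Hall–Johnstone term plus a second component that depends on the method. In their simulations, reducing the second component beyond a certain point brought no gain. They attributed this to slow convergence and recommended do-validation; see also Mammen et al. (2014). This leaves open whether the slowness belongs to the selectors they tried or to the problem. We show that, under the type of smoothness assumption they use, every selector approaches the bound slowly, and we find the exact order.

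Let $X_1,\dots,X_n$ be independent with density $f$, and let $\widehat f_{h,K}$ be the kernel estimator with kernel $K$ and bandwidth $h$. Write $R(g)=\int g^2$, $\mu_2(g)=\int u^2g(u)du$ and $\mathrm V(f'')=\operatorname{Var}f''(X_1)$. The ISE is $\Delta(h)=R(\widehat f_{h,K}-f)$, with minimizer $\widetilde h$. We measure a selector $\widehat h$ by its *excess regret*

$$\mathcal E_n(\widehat h,f)=n\,\mathrm E_f\Big[\Delta(\widehat h)-\inf_{h>0}\Delta(h)\Big]-\frac25\,\frac{\mathrm V(f'')}{R(f'')}. \tag{1}$$

The subtracted term is the Hall–Johnstone bound on the scale of the ISE. Thus (1) is a finite sample version of the second noise component, and it is defined for any selector.

MMNS assume that $f''$ is bounded, integrable and Hölder continuous with exponent $\delta>1/2$. Over a bounded class of this type we show that the minimax excess regret has order $n^{-(4\delta-1)/15}$ for $1/4<\delta<1$. With a common compact support it has order $n^{-(4\delta-1)/(4\delta+9)}$ for $1/4<\delta<7/8$. At $\delta=1/2$ these orders are $n^{-1/15}$ and $n^{-1/11}$.

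The closest earlier results concern quadratic functionals, since Hall and Johnstone relate $\widetilde h$ to $R(f')$. The threshold $1/4$ and the use of perturbations with random signs go back to Bickel and Ritov (1988). Butucea and Meziani (2011) give upper bounds for the second order risk of a quadratic functional in a Gaussian sequence model, and our exponent for compact support is the one that this theory suggests. The exponent $(4\delta-1)/15$ has a different source, namely long stretches on which the density is low. Such stretches are known to change the rates of density estimation itself (Juditsky and Lambert-Lacroix, 2004). We know of no earlier lower bound for the remainder in the Hall–Johnstone bound.

Section 2 defines the selectors and Section 3 states the results. Section 4 relates them to the constants of MMNS and to finite samples. All proofs are in the Appendix.

## 2 Two classes of data-driven bandwidth selectors

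Throughout, $\eta=n^{-1/5}$. The scores in this section are minimized over $\mathcal H_n=[\eta/A,A\eta]$, where $A$ is a large constant.

The first class is that of MMNS. Let $L_1,\dots,L_J$ be compactly supported kernels that are Lipschitz on $(-\infty,0)$ and on $(0,\infty)$, with $L_j(0)=0$, $\int L_j=1$, $\int uL_j(u)du=0$ and $\mu_2(L_j)\ne0$. We absorb the usual rescaling constants into the kernels, so that $R(L_j)/\mu_2(L_j)^2=R(K)/\mu_2(K)^2$. For real weights with $\sum w_j=1$, put

$$\widehat h=\sum_{j=1}^Jw_j\widehat h_j,\qquad \widehat h_j=\arg\min_{h\in\mathcal H_n}\Big\{R(\widehat f_{h,L_j})-\frac2n\sum_{i=1}^n\widehat f_{h,L_j}(X_i)\Big\}. \tag{2}$$

Do-validation uses the two onesided local linear kernels with equal weights. With $L^{\rm ft}$ denoting the Fourier transform, let

$$\chi(t)=\sum_{j=1}^Jw_j\frac{R(K)}{R(L_j)}\,|1-L_j^{\rm ft}(t)|^2-|1-K^{\rm ft}(t)|^2. \tag{3}$$

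We call (2) *first order equivalent to ordinary crossvalidation* if $\chi\equiv0$. In that case the variance formula of MMNS gives the same value for both methods. So any combination that improves on crossvalidation, including do-validation, has $\chi\not\equiv0$.

The second class presmooths the cross term of the crossvalidation score. Take a compactly supported $C^2$ orthonormal wavelet basis with at least three vanishing moments (Daubechies, 1992). It consists of $\Phi(\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, for $j\ge0$ and $k\in\mathbb Z$. For a set $\mathcal D$ of deleted indices, put

$$\Pi(x,y)=\sum_k\Phi(x-k)\Phi(y-k)+\sum_{(j,k)\notin\mathcal D}\psi_{jk}(x)\psi_{jk}(y).$$

The set $\mathcal D$ may depend on the first $n_0$ observations. With $n_1=n-n_0$ and $K_h=K(\cdot/h)/h$, let $\widehat h_{\rm P}$ be the smallest minimizer of

$$\mathrm{PCV}(h)=R(\widehat f_{h,K})-\frac{2}{n_1(n_1-1)}\sum_{\substack{i,l>n_0\\ i\ne l}}\int K_h(X_i-x)\Pi(x,X_l)\,dx. \tag{4}$$

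The estimator $\widehat f_{h,K}$ always uses all $n$ observations. We consider two rules, each with a tuning constant $\rho$.

*Uniform rule.* Take $n_0=0$ and $g_*=\eta\rho^{-1/5}$. Delete $(j,k)$ if $2^{-j}<g_*$.

*Tail rule.* Take $n_0=\lceil n^{4/5}\rceil$, $g_*=\eta(\eta/\rho)^{1/5}$ and $\bar f(x)=(2n_0\eta)^{-1}\#\{i\le n_0:|X_i-x|\le\eta\}$. Delete $(j,k)$ if

$$2^{-j}<g_*\qquad\text{or}\qquad \bar f(2^{-j}k)>\tau_j:=\rho\max\{1,(2^j\eta)^{-4}\}. \tag{5}$$

The tail rule is close to ordinary crossvalidation where the density is below $\rho$, and it presmooths more heavily as the density rises. The score (4) is related to the double kernel method (Devroye, 1989), smoothed crossvalidation (Hall, Marron and Park, 1992) and projection estimators of quadratic functionals (Laurent, 1996). A resolution that depends on the height of the density is used for testing by Balakrishnan and Wasserman (2019).

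## 3 Asymptotic theory

We use the following assumptions.

**(A1)** $K$ is a symmetric, compactly supported, Lipschitz probability density, and $K'$ has bounded variation.

**(A2)** The density $f$ is twice differentiable. The norms $\|f\|_\infty$, $\|f'\|_\infty$, $\|f''\|_\infty$, $\|f'\|_1$ and $\|f''\|_1$ are at most $B$. Also $|f''(x)-f''(y)|\le B|x-y|^\delta$ and $R(f'')\ge1/B$.

The Epanechnikov and quartic kernels satisfy (A1). Condition (A2) is the condition of MMNS with its constants made explicit and its exponent left free. Let $\mathcal F_\delta$ be the class it defines, and let $\mathcal F_\delta^{\rm c}$ consist of the members that vanish outside $[-B,B]$. We assume throughout that $B$ exceeds an absolute constant and that $A\ge A_0(B,K)$. There are two cases:

$$\begin{aligned}
&\text{Case 1:}&&\mathcal F=\mathcal F_\delta,&&1/4<\delta<1,&&\rho=n^{-(4\delta-1)/15};\\
&\text{Case 2:}&&\mathcal F=\mathcal F^{\rm c}_\delta,&&1/4<\delta<7/8,&&\rho=n^{-(4\delta-1)/(4\delta+9)}.
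\end{aligned}$$

**Theorem 1. *Lower bound for all selectors.*** *Assume (A1). In Cases 1 and 2 there is $c>0$ such that, for all large $n$,*

$$\inf_{\widehat h}\ \sup_{f\in\mathcal F}\ \mathcal E_n(\widehat h,f)\ge c\rho .$$

*The infimum is over all measurable functions of the sample with values in $(0,\infty)$. For $0<\delta\le1/4$ the inequality holds on both classes with $\rho=1$.*

**Theorem 2. *The lower bound is attained.*** *Assume (A1). Use the tail rule in Case 1 and the uniform rule in Case 2, with the stated $\rho$. Then there is $C<\infty$ such that, for all large $n$,*

$$\sup_{f\in\mathcal F}\ \mathcal E_n(\widehat h_{\rm P},f)\le C\rho .$$

The exponent in Case 1 can be understood as follows. Put a fixed share of the mass on a plateau of height about $\tau$, and cover it with bumps of width about $\eta$, height $\eta^{2+\delta}$ and random signs. The bumps cannot be detected reliably if $\tau^3\gtrsim\eta^{4\delta-1}$. Ignoring them costs an excess regret of order $\eta^{4\delta-1}/\tau^2$. Crossvalidating on the plateau, which allows for them, costs order $\tau$. The two costs agree at the detection boundary $\tau=n^{-(4\delta-1)/15}$.

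The combinations (2) treat high and low parts of the density alike, and this limits the range of $\delta$ in which they work.

**Theorem 3. *The threshold 1/2 is sharp for combinations.*** *Assume (A1) and $0<\delta<1/2$. For every combination (2) with $\chi\not\equiv0$ there are a fixed density $f\in\mathcal F_\delta$ and a sequence of sample sizes along which*

$$n^{3/10}|\widehat h-\widetilde h|\to\infty\ \text{ in probability},\qquad \mathcal E_n(\widehat h,f)\to\infty .$$

For $\delta>1/2$, MMNS prove that $n^{3/10}(\widehat h-\widetilde h)$ is asymptotically normal. For $1/4<\delta<1/2$, Theorems 2 and 3 give a density at which do-validation loses this rate while $\widehat h_{\rm P}$ still reaches the efficiency bound.

## 4 Competing selectors and finite samples

MMNS write the asymptotic variance of $n^{3/10}(\widehat h-\widetilde h)$ as a multiple of $4R(K)\mathrm V(f'')/\{R(f'')R(f)\}+c_{\widehat h}$. A quadratic expansion of $\Delta$ turns this into a limit law for $n\{\Delta(\widehat h)-\Delta(\widetilde h)\}$ with mean

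$$\frac25\frac{\mathrm V(f'')}{R(f'')}+\frac{c_{\widehat h}\,R(f)}{10R(K)} .$$

The second term is the limiting counterpart of (1). Their values for the Epanechnikov kernel give the following table.

| Selector | $c_{\widehat h}$ | Second term |
|---|---|---|
| Crossvalidation | 7.42 | $1.24\,R(f)$ |
| Do-validation | 2.19 | $0.36\,R(f)$ |
| Plug-in | 0.72 | $0.12\,R(f)$ |
| Best mixture of plug-in and crossvalidation | 0.51 | $0.08\,R(f)$ |

Theorem 2 replaces these constants by a term that tends to zero, and Theorem 1 shows that no method makes it vanish at a faster order. At $\delta=1/2$, halving $\rho$ takes $2^{15}$ times as many observations in Case 1 and $2^{11}$ times as many in Case 2. In Case 2 the least favourable densities converge, with two derivatives, to one fixed $C^\infty$ density.

These are worst case statements about orders. We have not evaluated $c$ and $C$, and smoother classes may allow faster convergence. The selector $\widehat h_{\rm P}$ uses $\delta$ and has not been tested in simulations. Its role is to show that Theorem 1 is sharp.

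## Appendix

Below, $n$ is large. The constants $c,C>0$ do not depend on $n$, on $f$ in the class, or on the selector in Lemma 2 and Theorem 1. We write $h=\eta e^\theta$ with $\theta\in I=[-\log A,\log A]$, and $\partial=\partial/\partial\theta$. The symbol $L_h$ also denotes convolution with $L_h$; note that $\partial L_h=-((uL)')_h$. Put $\mu_2=\mu_2(K)$, $G=K*K$ and $D_h=K_h-\mathrm{Id}$. By (A1), $G''$ is Lipschitz. Let $\nu$ be the empirical measure minus $f$, and let $\|\cdot\|$ be the $L^2$ norm.

### Preliminaries

The function $P(u)=\int(v-|u|)_+K(v)dv$ satisfies $D_hg=h^2P_hg''$ and $\int P=\mu_2/2$. The functions $P$, $uP'$ and $u^2P''$ are Lipschitz. Hence, for $T_h=D_h,\ K_hD_h,\ G_h-\mathrm{Id},\ D_h^2$ and $0\le r\le3$,

$$\partial^rT_hg(x)=h^2\int P_{T,r}(u)\,g''(x-hu)\,du. \tag{6}$$

Each $P_{T,r}$ is even, bounded and compactly supported. Its integral is $2^{r-1}\mu_2$ times $1,1,2,0$, respectively.

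Put $\omega=\eta^\delta$ on $\mathcal F_\delta$ and $\omega=\eta^{2\delta}$ on $\mathcal F^{\rm c}_\delta$. For $|x|\le C\eta$,

$$\|f''(\cdot-x)-f''\|_\infty\le C\eta^\delta,\quad \|f''(\cdot-x)-f''\|_1\le C\omega\eta^{-\delta},\quad \|f''(\cdot-x)-f''\|^2\le C\omega. \tag{7}$$

For an even function $W$, let $\overline W_h(x,y)=W_h(x-y)-W_hf(x)-W_hf(y)+\langle W_hf,f\rangle$. Define

$$m(\theta)=R(K)e^{-\theta}+\eta^{-4}\|D_hf\|^2,\qquad \Lambda(\theta)=2\eta^{-4}\nu(K_hD_hf),\qquad Q(\theta)=\eta^{6}\sum_{i\ne l}\overline G_h(X_i,X_l).$$

Expand $\Delta(h)=\|K_h\nu+D_hf\|^2$ and apply (6) to the diagonal terms. This gives

$$\eta^{-4}\Delta(h)=S(\theta)+\xi+O(\eta^3),\qquad S=m+\Lambda+Q. \tag{8}$$

Here $\xi=O(\eta)$ does not depend on $\theta$. The remainder bound is deterministic and also holds for three derivatives.

We have $\|D_hf\|^2=h^4\int(P*P)(u)\langle f'',f''(\cdot-hu)\rangle du$, and four derivatives in $\theta$ can be placed on $P*P$. So (7) gives, with four derivatives,

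$$m=m_*+O(\omega),\qquad m_*(\theta)=R(K)e^{-\theta}+\tfrac14\mu_2^2R(f'')e^{4\theta}. \tag{9}$$

Thus $c\le m''\le C$ on $I$. For $A$ large, the minimizer $\theta_0$ of $m$ is at distance at least 1 from the ends of $I$, and $m(\theta_0)\le C_0$ with $C_0$ independent of $A$. Put

$$M=m''(\theta_0),\qquad \ell=\Lambda'(\theta_0),\qquad q=Q'(\theta_0),\qquad \theta^\circ=\theta_0-q/M.$$

By (6), $\ell=\eta^{-2}\nu(a)$. The function $a$ is a signed mixture of shifts of $f''$ by $O(\eta)$, with bounded total variation and total mass $\gamma=2\mu_2e^{2\theta_0}$.

**Lemma 1.** *Let each of $\xi_1,\dots,\xi_r$ have the form $\eta^{-2}\nu(g)$ with $\|g\|_\infty\le C$, or the form $\eta^6\sum_{i\ne l}\overline W_h(X_i,X_l)$ with $\|W\|_\infty+\|W\|_1\le C$ and $h\in\mathcal H_n$. Then $|\mathrm E\,\xi_1\cdots\xi_r|\le C_r\eta^{\lceil r/2\rceil}$.*

*Proof.* Suppose there are $r_1$ linear and $r_2$ quadratic factors. Their normalizations multiply to $\eta^{3r_1+6r_2}$. Each term of the expanded product defines a multigraph on its distinct indices, with one edge per quadratic factor and one mark per linear factor. Let it have $v$ vertices and $k$ components. The term has mean zero unless each vertex occurs in at least two factors. In that case $2v\le r_1+2r_2$ and $k\le\lfloor r/2\rfloor$.

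Bound the edges outside a spanning forest by $C/\eta$. Integrate the other edges leaf by leaf, using $\sup_x\mathrm E|\overline W_h(x,X_1)|\le C$. The term has mean $O(\eta^{-(r_2-v+k)})$, and each graph occurs at most $n^v=\eta^{-5v}$ times. The total exponent of $\eta$ is $3r_1+5r_2-4v-k\ge r-k\ge\lceil r/2\rceil$. ∎

The next lemma reduces (1) to the problem of predicting $\theta^\circ$. For a selector $\widehat h$, let $\widehat\theta$ be the point of $I$ nearest to $\log(\widehat h/\eta)$, and put $d=\widehat\theta-\theta^\circ$.

**Lemma 2.** *Let $0<\delta<1$ and $0<\kappa<1$. Every selector satisfies*

$$\eta\,\mathcal E_n(\widehat h,f)\ge\mathrm E\ell d+c\,\mathrm Ed^2-C\eta(\omega+\eta^{1-\kappa}). \tag{10}$$

*If $\widehat h$ takes values in $\mathcal H_n$, then also*

$$\eta\,\mathcal E_n(\widehat h,f)\le\mathrm E\ell d+C\,\mathrm Ed^2+C\eta(\omega+\eta^{1-\kappa}). \tag{11}$$

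*Proof. Step 1: bandwidths outside $\mathcal H_n$.* The constants $c,C$ in this step do not depend on $A$. We have $1-K^{\rm ft}(t)\asymp\min(t^2,1)$ and $K^{\rm ft}(t)^2\le C/(1+t^2)$. Also $K^{\rm ft}\ge1/2$ on some interval $[-t_0,t_0]$. Let $W_1$ and $W_2$ have Fourier transforms $(1-|t|/t_0)_+$ and $1/(1+t^2)$, and put $h_1=\eta/A$, $h_2=A\eta$. Plancherel's identity gives

$$\begin{aligned}
h\le h_1:&\quad \|K_h\nu\|^2\ge\tfrac14\langle (W_1)_{h_1}\nu,\nu\rangle,&&\|D_hf\|^2\le CA^{-4}\eta^4,\\
h\ge h_2:&\quad \|K_h\nu\|^2\le C\langle (W_2)_{h_2}\nu,\nu\rangle,&&\|D_hf\|^2\ge c\|D_{h_2}f\|^2\ge cA^4\eta^4 .
\end{aligned}$$

Moreover $\eta^{-4}\langle(W_i)_{h_i}\nu,\nu\rangle=W_i(0)\eta/h_i+Q_i+O(\eta)$, where $Q_i$ is a quadratic variable as in Lemma 1. Now use $\Delta(h)^{1/2}\ge\big|\|K_h\nu\|-\|D_hf\|\big|$. If $A_0$ is large and $|Q_1|+|Q_2|\le1$, then $\eta^{-4}\Delta(h)\ge C_0+3$ for all $h\notin\mathcal H_n$.

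*Step 2: expansion of the regret.* Fix $p\ge1/\kappa$. Let $\zeta$ be $|Q_1|+|Q_2|$ plus the $L^p(I)$ norms of $\Lambda$, $Q$ and their first three derivatives. Lemma 1 and Jensen's inequality give $\mathrm E\zeta^r\le C_r\eta^{r/2}$ for every $r>0$. The processes $\Lambda,Q$ and their first two derivatives are bounded by $C\zeta$. Their second derivatives are Hölder continuous with exponent $1-\kappa$ and constant $C\zeta$.

Suppose first that $\zeta\le c_0$, with $c_0$ small. Then $c\le S''\le C$ on $I$, and by Step 1 the infimum of $\Delta$ is attained in $\mathcal H_n$. For $|x|\le C\zeta$,

$$S(\theta_0+x)-S(\theta_0)=(\ell+q)x+\tfrac12Mx^2+\tfrac12(\Lambda+Q)''(\theta_0)x^2+\tfrac16m'''(\theta_0)x^3+O(\zeta^{4-\kappa}).$$

At $\theta^\bullet=\theta_0-(\ell+q)/M$ we have $S'(\theta^\bullet)=O(\zeta^2)$, so $S(\theta^\bullet)-\min S=O(\zeta^4)$. Evaluating the expansion at $\theta^\circ$ and $\theta^\bullet$ gives

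$$S(\theta^\circ)-\min S=\ell^2/(2M)+\pi_3+O(\zeta^{4-\kappa}).$$

Here $\pi_3$ is a cubic form in $\ell,q,\Lambda''(\theta_0),Q''(\theta_0)$ with bounded nonrandom coefficients. Since $S'(\theta^\circ)=\ell+O(\zeta^2)$, we also have

$$cd^2-C\zeta^4\le S(\widehat\theta)-S(\theta^\circ)-\ell d\le Cd^2+C\zeta^4.$$

Put $\mathcal R=\eta^{-4}\{\Delta(\widehat h)-\inf\Delta\}$. For $\widehat h\in\mathcal H_n$ we obtain

$$cd^2-C(\zeta^{4-\kappa}+\eta^3)\le\mathcal R-\frac{\ell^2}{2M}-\pi_3-\ell d\le Cd^2+C(\zeta^{4-\kappa}+\eta^3). \tag{12}$$

If $\widehat h\notin\mathcal H_n$, then $\mathcal R\ge1$ by Step 1. The left inequality then holds once $c$ and $c_0$ are small.

If $\zeta>c_0$, then $\ell^2$, $\pi_3$, $\ell d$ and $d^2$ are all $O(\zeta^3)=O(\zeta^{4-\kappa})$. Also $\mathcal R\ge0$, and $\mathcal R\le C\zeta$ when $\widehat h\in\mathcal H_n$. So the same inequalities hold after enlarging $C$.

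*Step 3: expectations.* Lemma 1 gives $\mathrm E\pi_3=O(\eta^2)$. Apply $2xy=x^2+y^2-(x-y)^2$ to products of shifts of $f''$, and use (7) and the Lipschitz continuity of $f$. This gives

$$\int fa^2=\gamma^2\int ff''^2+O(\omega+\eta),\qquad \int fa=\gamma\int ff''+O(\eta).$$

By (9), $M=(m''+m')(\theta_0)=\frac54\gamma^2R(f'')+O(\omega)$. Since $\mathrm E\ell^2=\eta\operatorname{Var}a(X_1)$,

$$\frac{\mathrm E\ell^2}{2M}=\eta\Big\{\frac25\frac{\mathrm V(f'')}{R(f'')}+O(\omega+\eta)\Big\}.$$

Taking expectations in (12) completes the proof. ∎

In Cases 1 and 2 we can fix $\kappa$ so small that $\omega+\eta^{1-\kappa}=o(\rho)$. We do so, and write $s=(\eta\rho)^{1/2}$. Then $\eta\le s\le\rho$.

### Proof of Theorem 1

*Step 1: the densities.* Fix an even $C^\infty$ density $\phi$ supported in $[-1,1]$ that is constant and positive on $[-1/2,1/2]$. Fix an odd nonzero $C^\infty$ function $b_0$ supported in $[-1,1]$. Let $\tau=\rho$ in Case 1 and $\tau=1$ in Case 2. Put $g=A_1\eta(\tau/\rho)^{1/5}$, with $A_1$ a large constant. Substitution shows that in both cases

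$$n^2g^{9+4\delta}\asymp\tau^3,\quad \frac{g^{2+2\delta}}{\eta^2\tau}\asymp s,\quad g^\delta=o(\tau),\quad g^{2\delta}=o(\rho),\quad g^2=o(\eta). \tag{13}$$

Define

$$f_0(x)=\tfrac12\phi(x)+\tfrac\tau2\phi(\tau x-3),\qquad v=f_0''-\int f_0''f_0,\qquad f_t=f_0(1+tv),\quad |t|\le\eta.$$

On $[2.5/\tau,3.5/\tau]$ the density $f_t$ is constant and of order $\tau$. Choose $N\asymp1/(\tau g)$ points $x_k$, spaced $4g$ apart, in the middle third of this interval. For $\sigma\in\{-1,1\}^N$ or $\sigma=0$, and a small constant $\varepsilon\le1$, put

$$f_{t,\sigma}=f_t+b,\qquad b=\sum_{k=1}^N\sigma_kb_k,\qquad b_k(x)=\varepsilon g^{2+\delta}b_0\Big(\frac{x-x_k}g\Big).$$

By (13), $\|b\|_\infty=o(\eta\tau)$ and $\|b'\|_1+\|b''\|_1=O(g^\delta/\tau)=o(1)$. Also $\|b''\|_\infty\le Cg^\delta$ and $\|b'''\|_\infty\le Cg^{\delta-1}$ with absolute constants. Hence $f_{t,\sigma}\in\mathcal F$ when $B$ exceeds an absolute constant. Since $f_t$ is constant near the support of $b$,

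$$\|D_hf_{t,\sigma}\|^2=\|D_hf_t\|^2+\|D_hb\|^2. \tag{14}$$

*Step 2: the term $\mathrm E\ell d$.* We average over $t$, as in proofs of the van Trees inequality (Gill and Levit, 1995). Let $f=f_{t,\sigma}$. By (6) and (14), the values of $\theta_0$ for $f$ and $f_0$ differ by $O(\eta+\|b''\|^2)=O(g^\delta)$. Hence $a=\gamma_0f_0''+O(g^\delta)$ uniformly, where $\gamma_0$ is the value of $\gamma$ at $f_0$. The score for $t$ is $u=f_0v/f=v+O(\eta)$ on $\{f>0\}$. Therefore

$$\ell=\gamma_0\eta^3\sum_iu(X_i)+\ell_1,\qquad \mathrm E\ell_1^2\le C\eta g^{2\delta}=o(\eta\rho).$$

The statistic $q$ is degenerate, so $\mathrm E[\theta^\circ\sum_i u(X_i)]=0$. It follows that

$$\mathrm E\ell d=\gamma_0\eta^3\frac{\partial}{\partial t}\mathrm E_{t,\sigma}\widehat\theta+\mathrm E\ell_1d.$$

Because $\widehat\theta\in I$, the average of the first term over $t\in[-\eta,\eta]$ is $O(\eta^2)$. The second is at most $\frac c2\mathrm Ed^2+o(\eta\rho)$ in absolute value, with $c$ from (10). Thus, uniformly in $\sigma$,

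$$\eta\sup_{f\in\mathcal F}\mathcal E_n(\widehat h,f)\ge\frac c2\cdot\frac1{2\eta}\int_{-\eta}^\eta\mathrm E_{t,\sigma}d^2\,dt-o(\eta\rho). \tag{15}$$

*Step 3: the bumps move $\theta^\circ$.* Fix $t$ and $\sigma\ne0$. In this step and the next, quantities computed for $f_{t,\sigma}$ carry a subscript $\sigma$, while $m,Q,M,q,\theta_0,\theta^\circ$ are computed for $f_t$. Both sets use the same sample. Stochastic orders refer to sampling from $f_{t,\sigma}$ and are uniform in $t$ and $\sigma$. Put

$$\beta_1(\theta)=\eta^{-4}\|D_hb\|^2,\qquad \beta_2(\theta)=\eta^{-4}\langle G_hb-b,b\rangle.$$

By (14), $m_\sigma=m+\beta_1$. By (6) and (13), $\beta_1$ and its first three derivatives are $O(\|b''\|^2)=O(s)$. Hence

$$\theta_{0,\sigma}=\theta_0-\beta_1'(\theta_0)/M+O(s^2),\qquad M_\sigma=M+O(s).$$

The definition of $Q$ gives

$$Q=Q_\sigma+(1-n^{-1})\eta^{-4}\{\langle G_hb,b\rangle+2\nu_\sigma(G_hb)\}.$$

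By (6), $\beta_2'=O(\eta^{-2}\|b'\|^2)=O(s)$ and $\eta^{-4}\nu_\sigma(\partial G_hb)=O_P(\eta^{1/2}g^\delta)=o_P(s)$. Also $Q_\sigma'(\theta_0)=q_\sigma+O(\zeta_\sigma s)$. So $q=q_\sigma+\beta_2'(\theta_0)+o_P(s)$, and

$$\theta^\circ_\sigma-\theta^\circ=(\beta_2-\beta_1)'(\theta_0)/M+o_P(s).$$

Now $\beta_2-\beta_1=2\eta^{-4}\langle D_hb,b\rangle$. Using (6), integration by parts and $\|b''\|\le C\|b'\|/g$, we find

$$\partial\langle D_hb,b\rangle=-h^2\|b'\|^2\{\mu_2+O(h/g)\}.$$

Fix $A_1$ so large that the expression in braces exceeds $\mu_2/2$. Since $\eta^{-2}\|b'\|^2\asymp\varepsilon^2s$, there is $c_1=c_1(\varepsilon)>0$ such that

$$\mathrm P_{t,\sigma}(\theta^\circ_\sigma\le\theta^\circ-2c_1s)\to1. \tag{16}$$

*Step 4: the bumps cannot be detected.* Let $\overline{\mathrm P}_t$ be the average of $\mathrm P_{t,\sigma}$ over $\sigma\in\{-1,1\}^N$. The number $\lambda=\int b_k^2/f_t$ is the same for all $k$ and is at most $C\varepsilon^2g^{5+2\delta}/\tau$. For independent uniform sign vectors $\sigma,\sigma'$, (13) gives

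$$\mathrm E_{t,0}\Big(\frac{d\overline{\mathrm P}_t}{d\mathrm P_{t,0}}\Big)^2=\mathrm E\Big(1+\lambda\sum_k\sigma_k\sigma_k'\Big)^n\le\cosh^N(n\lambda)\le e^{Nn^2\lambda^2/2}\le e^{C\varepsilon^4}.$$

Fix $\varepsilon$ so that the total variation distance is at most $1/2$. The event $E_t=\{\widehat\theta\le\theta^\circ-c_1s\}$ does not depend on $\sigma$, so $\mathrm P_{t,0}(E_t)+\overline{\mathrm P}_t(E_t^c)\ge1/2$. Under $f_{t,0}$ we have $|d|\ge c_1s$ on $E_t$. Under $f_{t,\sigma}$ we have $d\ge c_1s$ on the intersection of $E_t^c$ with the event in (16). Therefore

$$\mathrm E_{t,0}d^2+2^{-N}\sum_{\sigma\ne0}\mathrm E_{t,\sigma}d^2\ge(\tfrac12-o(1))\,c_1^2\,\eta\rho .$$

Together with (15), this proves the theorem in Cases 1 and 2.

The argument for Case 2 also applies with $\delta=1/4$ and $\rho=1$. Its densities satisfy $|f''(x)-f''(y)|\le C\min(1,|x-y|^{1/4})$ with an absolute constant. They therefore lie in $\mathcal F_\delta^{\rm c}$ for every $\delta\le1/4$, which proves the last assertion. ∎

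### Proof of Theorem 2

By (11), it is enough to show that $\mathrm Ed^2+|\mathrm E\ell d|\le C\eta\rho$.

*Step 1: the deleted wavelets.* Consider the tail rule. The Dvoretzky–Kiefer–Wolfowitz inequality shows that $\|\bar f-f\|_\infty\le\rho/4$ except with probability at most $2\exp(-c\rho^2/\eta^2)$. This is smaller than every power of $n$. Since $\widehat\theta$ is bounded, we may replace $\bar f$ by $f$ on the exceptional event.

Uniformly in $j$, $2^{-j}=o(\tau_j)$. As $f$ is Lipschitz, (5) has two consequences.

- On the support of a retained wavelet of level $j$, $f\le2\tau_j$.
- If $(j,k)$ is deleted and $2^{-j}\ge g_*$, then $f\ge\tau_j/2$ on $[k2^{-j},(k+1)2^{-j}]$. So such a level has at most $2^{j+1}/\tau_j$ deleted indices.

Since $f\le B$, the second fact also shows that every deleted wavelet has $2^{-j}\le g^*:=C\eta\rho^{-1/4}$. For the uniform rule put $g^*=g_*$.

Define $z_j$ by the following table.

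| | $2^{-j}\ge g_*$ | $2^{-j}<g_*$ |
|---|---|---|
| Tail rule | $2^{-j\delta}/\tau_j$ | $1$ |
| Uniform rule | $0$ | $2^{-j\delta}$ |

Let $u=\eta^{-2}\partial^rD_hf$ with $r\le3$. By (6), its $L^1$ norm and Hölder constant are bounded. The wavelet $\psi$ is the second derivative of a compactly supported function with integral zero. Hence $\alpha_{jk}=|\langle u,\psi_{jk}\rangle|+2^{2j}|\langle f,\psi_{jk}\rangle|$ satisfies

$$\alpha_{jk}\le C2^{-j(1/2+\delta)},\qquad \sum_{k:(j,k)\in\mathcal D}\alpha_{jk}\le C2^{j/2}z_j. \tag{17}$$

For the tail rule, the second bound uses the count above when $2^{-j}\ge g_*$, and the $L^1$ norms of $u$ and $f''$ otherwise. For the uniform rule, it uses the fact that only $O(2^j)$ coefficients of level $j$ are nonzero.

We claim that

$$\sum_j2^{-j(2+\delta)}z_j\le C\eta^2s,\qquad \sum_j2^{-j\delta}z_j\le C\rho,\qquad (g^*)^{2\delta}\le C\rho. \tag{18}$$

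In Case 2 this follows from (13), because $g_*\asymp g$. In Case 1, since $\delta<1$, summing geometric series bounds the two sums by $C(\eta^{2+2\delta}/\rho+g_*^{2+\delta})$ and $C(\eta^{2\delta}/\rho+g_*^\delta)$. The claim then follows from

$$\eta^{2\delta}/\rho=s,\qquad g_*^\delta\le\eta^\delta\le\rho,\qquad g_*^{2+\delta}\le\eta^{2+\delta}(\eta/\rho)^{1/4}=\eta^2s.$$

*Step 2: decomposition of the score.* Let $\nu_1$ be the centred empirical measure of the last $n_1$ observations. We also write $\Pi$ for the projection with kernel $\Pi(x,y)$. Put

$$e=\eta^{-2}\{(\mathrm{Id}-\Pi)D_hf+D_h(\mathrm{Id}-\Pi)f\},\qquad k_r(x,y)=[\partial^rD_h\Pi(\cdot,y)](x).$$

Condition on the first $n_0$ observations and apply the Hoeffding decomposition to (4). Use (8) and $K_hD_h=D_h+D_h^2$. Up to a term that does not depend on $\theta$,

$$\eta^{-4}\mathrm{PCV}(h)=m+Q+Y,\qquad Y=Y_1+\dots+Y_5+O(\eta^3),$$

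where the remainder is that of (8) and

$$\begin{gathered}
Y_1=2\eta^{-4}\langle D_hf,(\mathrm{Id}-\Pi)f\rangle,\qquad Y_2=4\eta^{-4}(\nu-\nu_1)(D_hf),\qquad Y_3=2\eta^{-4}\nu(D_h^2f),\\
Y_4=2\eta^{-2}\nu_1(e),\qquad Y_5=-\frac{2\eta^{-4}}{n_1(n_1-1)}\sum_{i,l>n_0,\ i\ne l}\bar k_0(X_i,X_l).
\end{gathered}$$

Here $\bar k$ is the completely degenerate part of a kernel $k$. We show that, for every $p\ge 2$ and uniformly on $I$,

$$\|Y'(\theta)\|_{L^p(\mathrm P)}\le C_ps,\qquad \|Y''(\theta)\|_{L^p(\mathrm P)}+\|Y'''(\theta)\|_{L^p(\mathrm P)}\le C_p\rho. \tag{19}$$

Let $1\le r\le3$. By (17) and (18), $|\partial^rY_1|\le Cs$. By (6), (7) and (17), $\|\partial^rD_h^2f\|_\infty\le C\eta^{2+\delta}$ and $\|\partial^re\|_\infty\le C(g^*)^\delta$. The squared weights of the observations in $\nu-\nu_1$ sum to $1/n_1-1/n=O(\eta^6)$. Hoeffding's inequality therefore bounds the $L^p(\mathrm P)$ norms of $\partial^rY_2$, $\partial^rY_3$ and $\partial^rY_4$ by $C_p\eta$, $C_p\eta^{1/2+\delta}$ and $C_p\eta^{1/2}(g^*)^\delta$. Each is $O(s)$.

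For $Y_5$ we use the Bernstein inequality of Arcones and Giné (1993, Proposition 2.3) in its moment form. For a bounded kernel $k$, with $|k|_2^2=\mathrm Ek(X_1,X_2)^2$,

$$\Big\|n^{-1}\sum_{i\ne l}\bar k(X_i,X_l)\Big\|_{L^p(\mathrm P)}\le C_p\big(|k|_2+n^{-1/2}\|k\|_\infty\big).$$

By (6), $\sum_k|\partial^rD_h\psi_{jk}(x)|\le C\eta^22^{5j/2}$. So $\|k_r\|_\infty\le C\eta^2g_*^{-3}\le Cn^{1/2}$, and it remains to show that

$$|k_1|_2^2\le C\rho/\eta,\qquad |k_2|_2+|k_3|_2\le C\rho/\eta. \tag{20}$$

Take any family of retained wavelets on whose supports $f\le F$. By orthonormality, its part of $k_r$ has squared norm at most $F\sup_x\sum(\partial^rD_h\psi_{jk}(x))^2$, the sum being over the family. For one level this is at most $CF\eta^42^{5j}$. The scaling functions contribute a norm of order $\eta^2$.

For the uniform rule, take $F=B$ and add the norms over the levels. This gives $|k_r|_2^2\le C\eta^4g_*^{-5}=C\rho/\eta$.

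For the tail rule, take $F=2\tau_j$. A level with $2^j\eta\le1$ has squared norm at most $C\rho2^j$, so these norms add to at most $C(\rho/\eta)^{1/2}$. The norms of the finer levels add to at most $C(\rho\eta^4g_*^{-5})^{1/2}=C\rho/\eta$. For $r=1$, treat all the finer levels as one family. Bessel's inequality then bounds their squared norm by $2\rho\|\partial K_h\|^2\le C\rho/\eta$. This proves (20), and hence (19).

*Step 3: the covariance with $\ell$.* Put $y=Y'(\theta_0)$. We show that

$$|\mathrm E\ell y|\le C\eta\rho. \tag{21}$$

The term $Y_1'$ depends only on the first $n_0$ observations. The conditional mean of $\ell$ given these has $L^2$ norm $O(\eta)$, so $|\mathrm E\ell Y_1'|\le C\eta s$. Next, $\mathrm E\ell Y_2'=0$ because the weights in $\nu-\nu_1$ sum to zero, and $\mathrm E\ell Y_5'=0$ by degeneracy.

The function $u_0=f\cdot(a-\int af)$ has a bounded Hölder constant of order $\delta$, and

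$$\mathrm E\ell Y_3'=2\eta^{-1}\langle u_0,\partial D_h^2f\rangle,\qquad \mathrm E\ell Y_4'=2\eta\,\mathrm E\langle u_0,\partial e\rangle.$$

For $T_h=D_h^2$ the kernel $P_{T,1}$ is even with integral zero. Hence, by (7),

$$\langle u_0,\partial D_h^2f\rangle=-\frac{h^2}2\int P_{T,1}(x)\big\langle u_0(\cdot-hx)-u_0,\ f''(\cdot-hx)-f''\big\rangle dx=O(\eta^2\omega).$$

Finally, $|\langle u_0,\psi_{jk}\rangle|\le C2^{-j(1/2+\delta)}$, and (6) gives $\eta^{-2}|\langle u_0,\partial D_h\psi_{jk}\rangle|\le C2^{j(3/2-\delta)}$. By (17) and (18), $|\langle u_0,\partial e\rangle|\le C\sum_j2^{-j\delta}z_j\le C\rho$. This proves (21).

*Step 4: the minimizer.* Put $\varrho=\sup_I|Y''|$. Since $\varrho\le C\int_I(|Y''|+|Y'''|)$, its $L^p(\mathrm P)$ norms are $O(\rho)$. For small $c_0$, the event $\zeta+|y|+\varrho\le c_0$ therefore fails with probability smaller than every power of $n$. All variables below have bounded moments, so its complement is negligible.

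On this event $m+Q+Y$ is strongly convex, its minimizer is interior, and $x=\widehat\theta-\theta_0=O(\zeta+|y|)$. The first order condition reads

$$0=Mx+q+y+Q''(\theta_0)x+\tfrac12m'''(\theta_0)x^2+O\big(|x|^3+\zeta|x|^{2-\kappa}+\varrho|x|\big).$$

As $d=x+q/M$, it follows that $|d|\le C(|y|+\zeta^2+\zeta\varrho)$. Hence $\mathrm Ed^2\le C\eta\rho$. Substituting $x=d-q/M$ in the quadratic terms gives

$$Md=-y+\pi_2+O\big((\zeta+|y|)^{3-\kappa}+(\zeta+|y|)(|y|+\varrho)\big),$$

where $\pi_2$ is a quadratic form in $q$ and $Q''(\theta_0)$ with bounded nonrandom coefficients. Multiply by $\ell$ and take expectations. The first term is covered by (21), and $\mathrm E\ell\pi_2=O(\eta^2)$ by Lemma 1. By Hölder's inequality the remainder contributes $O(\eta^{2-\kappa/2}+\eta\rho)$. Thus $|\mathrm E\ell d|\le C\eta\rho$. ∎

### Proof of Theorem 3

We may assume $1/4<\delta<1/2$, because the density constructed below also belongs to the classes with smaller exponents.

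*Step 1: expansion at a fixed $f\in\mathcal F_\delta$.* Let $\theta_*$ minimize $m_*$ and put $h_*=\eta e^{\theta_*}$. For $L=K,L_1,\dots,L_J$, define $m_L(\theta)=R(L)e^{-\theta}+\eta^{-4}\|L_hf-f\|^2$. The argument for (9) and our scaling of the kernels give $m_L=\{R(L)/R(K)\}m_*+O(\eta^\delta)$, with two derivatives. So the minimizer of $m_L$ is

$$\theta_L=\theta_*-\frac{R(K)}{R(L)}\frac{m_L'(\theta_*)}{m_*''(\theta_*)}+O(\eta^{2\delta}),\qquad \theta_L-\theta_*=O(\eta^\delta). \tag{22}$$

Put $\Gamma_L=L*\check L-L-\check L$, where $\check L(u)=L(-u)$. The score in (2) equals $R(L)/(nh)+n^{-2}\sum_{i\ne l}(\Gamma_L)_h(X_i-X_l)$. The function $(u\Gamma_L)'$ is even, bounded and compactly supported, and has integral zero. In particular, $\partial(\Gamma_L)_hf=O(\eta^2)$. Write $\eta^{-4}$ times the score as $m_L+Z_L$. The Hoeffding decomposition and Lemma 1 give $\mathrm EZ_L'(\theta)^2\le C\eta$.

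Let $\widehat\theta_j=\log(\widehat h_j/\eta)$. Suppose that $2^{k-1}\sqrt\eta<|\widehat\theta_j-\theta_{L_j}|\le2^k\sqrt\eta$. By strong convexity of $m_{L_j}$, the integral of $|Z_{L_j}'|$ over $\{\theta\in I:|\theta-\theta_{L_j}|\le2^k\sqrt\eta\}$ is then at least $c4^k\eta$. This has probability at most $C2^{-k}$. Summing over large $k$ gives $\widehat\theta_j=\theta_{L_j}+O_P(\sqrt\eta)$.

The proof of Lemma 2 gives $\log(\widetilde h/\eta)=\theta_K+O_P(\sqrt\eta)$. Also $\log(\widehat h/\eta)=\sum w_j\widehat\theta_j+O_P(\eta^{2\delta})$. When we insert (22), the terms $R(L)e^{-\theta}$ cancel. Since $2\delta>1/2$, we get

$$\log(\widehat h/\widetilde h)=-\frac{e^{4\theta_*}}{m_*''(\theta_*)}\,T(h_*,f)+O_P(\sqrt\eta),\qquad T(h,f)=\frac{1}{2\pi h^4}\int ht\,\chi'(ht)\,|f^{\rm ft}(t)|^2dt. \tag{23}$$

It is enough to find $f$ such that $|T(h_*,f)|/\sqrt{h_*}\to\infty$ along a subsequence. Then (23) gives the first assertion and $\mathrm Ed^2/\eta\to\infty$. The second assertion follows from (10) and $|\mathrm E\ell d|\le C(\eta\,\mathrm Ed^2)^{1/2}$.

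*Step 2: the density.* The even function $t\chi'(t)$ is the Fourier transform of a bounded, compactly supported function. It is therefore bounded and continuous. For the same reason, when $h$ is small, $T(h,\cdot)$ is additive over functions whose supports are at least 1 apart. The terms of order $t^4$ in (3) cancel, so $|t\chi'(t)|\le C\min(t^4,t^6)$. Hence

$$|T(h,u)|\le C\min\{R(u''),\,h^2R(u''')\}. \tag{24}$$

Since $\chi(0)=0$ and $\chi\not\equiv0$, there is $t_1>0$ with $\chi'(t_1)\ne0$. Take $\phi$ as in the proof of Theorem 1 and $\varepsilon=(1+t_1)^{-3}$. For small $g$, define the density

$$\phi^{[g]}(x)=g^\delta\phi(g^\delta x)\{1+\varepsilon g^2\sin(t_1x/g)\}.$$

Its support has length at most $2g^{-\delta}$. Its first two derivatives are $O(g^\delta)$ and its third is $O(g^{\delta-1})$. So it satisfies the upper bounds in (A2) with an absolute constant, and $R((\phi^{[g]})'')=O(g^\delta)$.

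The oscillating part has squared norm $(\frac12+o(1))\varepsilon^2R(\phi)g^{4+\delta}$, and its spectrum concentrates within $O(g^\delta)$ of $\pm t_1/g$. The second derivative of the other part has squared norm $O(g^{5\delta})$. By (24) and the Cauchy–Schwarz inequality, that part and the cross term contribute $O(g^{3\delta})$ to $T$. Thus, as $g\to0$ and $h/g\to1$,

$$T(h,\phi^{[g]})=\{\tfrac12\varepsilon^2R(\phi)\,t_1\chi'(t_1)+o(1)\}\,g^\delta .$$

Now let

$$f=\tfrac12\phi+\sum_{k\ge2}2^{-k}\phi^{[g_k]}(\cdot-x_k),$$

with shifts $x_k$ that keep the supports at least 1 apart. Then $f\in\mathcal F_\delta$. Suppose $h/g_k\to1$. By (24), the pieces before the $k$th contribute at most $C_kg_k^2$ to $|T(h,f)|$, where $C_k$ does not depend on $g_k,g_{k+1},\dots$. The later pieces contribute $O(g_{k+1}^\delta)$.

Choose $g_k\downarrow0$ so fast that both contributions are $o(4^{-k}g_k^\delta)$ and that $4^{-k}g_k^{\delta-1/2}\to\infty$. Finally choose sample sizes $n_k$ for which $h_*/g_k\to1$. Along these,

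$$|T(h_*,f)|/\sqrt{h_*}\ge c\,4^{-k}g_k^{\delta-1/2}\to\infty .\qquad∎$$
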